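# Policy Feedback and Explosive Roots in Time-Series Empirical Welfare Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a time series, the variables on which a policy rule is based are moved by past policies. We ask when this feedback lets time-series empirical welfare maximization (T-EWM) fit the noise in the treatment assignments. For linear time-invariant feedback with an arbitrary path of non-policy shocks, the answer depends on $h$, the sum of the log-moduli of the explosive roots. Over linear eligibility scores, T-EWM is uniformly consistent if and only if $h\to0$. Under a two-sided overlap condition, its worst-case regret has order $\min(1,\sqrt h)+T^{-1/2}$, up to a factor $\log^2T$ on the second term. Quadrant rules and axis-aligned trees remain consistent in every fixed system, explosive or not. No stationarity, mixing or density is assumed. The main tool is an inverse Littlewood–Offord lemma for linear recurrences.

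## 1 Introduction

A planner who learns from a single time series faces a circularity: the variables that enter her rule were themselves moved by earlier policies. Inflation reflects past interest rates, and infections reflect past restrictions. Kitagawa, Wang and Xu (2022; KWX below) extend the empirical welfare maximization of Kitagawa and Tetenov (2018) to such data. Their T-EWM rule maximizes an inverse-propensity-weighted average of past outcomes. For each fixed rule, the error of this average is a martingale. But the rule is selected at the end of the sample, when the policy variables already carry a record of the assignment noise. Which kinds of feedback allow a simple rule to exploit that record?

We answer this question for linear time-invariant feedback, as in vector autoregressions and linearized equilibrium models, and for the rules that KWX consider: linear scores, quadrants and trees. Three obstacles arise. First, a uniform martingale law holds for all adapted processes only if the class has finite Littlestone dimension (Rakhlin, Sridharan and Tewari, 2015; Alon et al., 2021), and even thresholds fail this test. Second, mixing arguments (Yu, 1994) are unavailable. We allow unit roots, and even a stable autoregression with binary inputs need not be strongly mixing (Andrews, 1984). Third, smoothed analysis (Haghtalab, Roughgarden and Shetty, 2024; Block, Rakhlin and Shetty, 2024) needs a bound on conditional densities relative to a fixed measure. Here that bound can be exponential in the sample size.

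Let $h$ be the sum of $\log|\lambda|$ over the explosive roots $\lambda$ of the impulse response. We prove three results.

- Under the usual overlap condition, T-EWM over halfspaces, or trees built from them, is uniformly consistent as $h\to0$. Under two-sided overlap its regret is $O(\sqrt h+\log^2T/\sqrt T)$, uniformly over the roots (Theorem 3.1).
- For every configuration of roots with $h>0$, T-EWM over halfspaces can be inconsistent. For small $h$, the term $\sqrt h$ is sharp up to an absolute constant, including its dependence on overlap (Theorem 3.2).
- Rules that threshold one variable at a time escape this failure (Theorem 3.3).

The closest learning result we know is due to Voitovych, Shetty, Golowich and Rakhlin (2026). They learn every VC class along a non-explosive linear system with i.i.d. Gaussian innovations, using an online algorithm based on simulation. In their model the labels do not move the state. We study the empirical maximizer itself, the noise in its criterion drives the state, and the other shocks are arbitrary. Simchowitz et al. (2018) dispense with mixing for least squares. Zhan et al. (2021) and Bibaut et al. (2021) allow adaptive treatments but have i.i.d. covariates.

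Several ideas are borrowed. The forward-looking combination in our lower bound is the mechanism behind the inconsistency of least squares with common explosive roots (Nielsen, 2008; Phillips and Magdalinos, 2013). The quantity $h$, and the counting of paths by their unstable state, come from data-rate theorems in control (Nair and Evans, 2004; Tatikonda and Mitter, 2004). Our nets resemble the stochastic covers of Wu et al. (2023). The inverse Littlewood–Offord lemma uses dissociated sets as in Tao and Vu (2009), a Bézout argument similar to one in Breuillard and Varjú (2019), and a congruence argument of Dobrowolski (1978).

Section 2 sets up the model and shows the failure in an example. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Model and illustrative example

### 2.1 Notation, feedback, and welfare

Put $n=T-1\ge3$. In period $t=1,\dots,n$, the policy variables $X_{t-1}\in\mathbb R^d$ are observed, a treatment $W_t\in\{0,1\}$ is drawn, and the outcome is $Y_t=Y_t(W_t)$. The potential outcome $Y_t(w)$ abbreviates $Y_t(W_{1:t-1},w)$ and may depend on the entire treatment path. The observed variables are adapted to a filtration $(\mathcal F_t)$. The propensity score $e_t=\Pr(W_t=1\mid\mathcal F_{t-1})$ is known.

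**Assumption 2.1** (Boundedness, overlap, and unconfoundedness). For some $M>0$ and $\kappa\in(0,1/2]$, and all $t$ and $w$,
$$|Y_t(w)|\le M/2,\qquad \kappa\le e_t\le1-\kappa,\qquad Y_t(w)\perp W_t\mid\mathcal F_{t-1}.$$

Let $S$ be the shift, $(Sb)_j=b_{j+1}$. A sequence $b=(b_j)_{j\ge0}$ *solves* a polynomial $P$ if $P(S)b=0$.

**Assumption 2.2** (Linear feedback). We have
$$X_t=\xi_t+\sum_{s=1}^t\beta_{t-s}W_s ,$$
where the path $\xi$ is $\mathcal F_0$-measurable and the nonrandom impulse response $\beta$ solves a real polynomial $\Phi(z)=\prod_{i=1}^p(z-\lambda_i)$.

This covers every model $s_t=\mathbf As_{t-1}+\mathbf bW_t+\varepsilon_t$, $X_t=\mathbf Cs_t$, with $\Phi$ the characteristic polynomial of $\mathbf A$. The path $\xi$ collects initial conditions, trends and non-policy shocks, and is unrestricted. We condition on it, in the design-based spirit of Bojinov and Shephard (2019). Thus all statements below are conditional on $\mathcal F_0$. The planner need not know $\xi$ or $\beta$. Define
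$$h=h(\Phi)=\sum_{i=1}^p\log\max(1,|\lambda_i|).$$

Consistency will need nothing more. For rates we add the following.

**Assumption 2.3** (Two-sided overlap). For all $t$, $\ \kappa\le\Pr(W_t=1\mid W_s,\ s\ne t)\le1-\kappa$.

Independent treatments satisfy this condition. More generally, let $e_t$ be a function of $(\xi,W_{1:t-1})$, and suppose that flipping $W_{t-j}$ changes its log-odds by at most $c_j$, with $c=\sum_jc_j<\infty$. By Bayes' rule, conditioning on later treatments changes the log-odds of $W_t$ by at most $c$. Assumption 2.3 then holds with $\kappa e^{-c}$ in place of $\kappa$. This includes the Markov treatments in Examples 1 and 2 of KWX, and logit scores in variables with summable impulse responses.

A *halfspace* is a set $G_\theta=\{x:\theta_0+\theta_1'x\ge0\}$ with $\theta\in\mathbb R^{d+1}$. Let $\mathcal T_k$ be the class of treatment regions given by decision trees with at most $k$ splits, each testing membership in a halfspace. In the subclass $\mathcal T_k^{\rm ax}$, each split involves one coordinate. This subclass contains the quadrant rules in $k$ variables.

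The empirical and intermediate welfare of KWX are
$$\widehat{\mathcal W}(G)=\frac1n\sum_{t=1}^n\Big[\frac{Y_tW_t}{e_t}1(X_{t-1}\in G)+\frac{Y_t(1-W_t)}{1-e_t}1(X_{t-1}\notin G)\Big],$$
$$\bar{\mathcal W}(G)=\frac1n\sum_{t=1}^n\mathsf E\big[Y_t\big(1(X_{t-1}\in G)\big)\mid\mathcal F_{t-1}\big].$$
A T-EWM rule $\hat G$ is any maximizer of $\widehat{\mathcal W}$ over a class $\mathcal G$. We measure it by
$$\bar{\mathcal R}(\hat G)=\sup_{G\in\mathcal G}\bar{\mathcal W}(G)-\bar{\mathcal W}(\hat G).$$
An invariance of the welfare ordering, such as Assumption 2.4 of KWX, bounds the period-$T$ regret by a multiple of this quantity.

Write $\hat\tau_t=Y_tW_t/e_t-Y_t(1-W_t)/(1-e_t)$ and $D_t=\hat\tau_t-\mathsf E[\hat\tau_t\mid\mathcal F_{t-1}]$. Define
$$\mathcal D(G)=\frac1n\sum_{t=1}^nD_t1(X_{t-1}\in G),\qquad u(G)=\frac1n\sum_{t=1}^n1(X_{t-1}\in G).$$
The error $\widehat{\mathcal W}(G)-\bar{\mathcal W}(G)$ equals $\mathcal D(G)$ plus a term free of $G$. Hence
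$$\bar{\mathcal R}(\hat G)\le2\sup_{G\in\mathcal G}|\mathcal D(G)|.\tag{1}$$

### 2.2 An illustrative model with an explosive root

**Example 1.** Let the $W_t$ be fair coin flips and $Y_t(w)=1+w$, so that treating is always best. Let $X_t=(x_t,z_t)$, where
$$x_t=2x_{t-1}+(2W_t-1),\qquad z_t=2z_{t-1},\qquad (x_0,z_0)=(0,1).$$
Consider the rules "treat if $x/z\le\theta$", which form a class of VC dimension one. Here
$$\widehat{\mathcal W}(G)=\frac2n\sum_{t=1}^nY_t\,1\{1(X_{t-1}\in G)=W_t\},$$
so the criterion rewards agreement with the historical treatments. The ratio is $\rho_t=x_t/z_t=\sum_{s\le t}2^{-s}(2W_s-1)$, and $\rho_n-\rho_{t-1}$ has the sign of $2W_t-1$. The choice $\theta=\rho_n$ therefore reproduces every coin flip, and so must every T-EWM rule.

It follows that $\mathsf E\bar{\mathcal R}(\hat G)=1/2$ for all $n$. The expected unconditional regret in period $T$ is at least $1/4$, since $\hat\theta<0$ whenever $W_1=0$.

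**Remark 2.1.** KWX bound $\widehat{\mathcal W}-\bar{\mathcal W}$ under a high-level entropy condition, their Assumption 3.7. If it is read as a covering bound for the family indexed by a common $G$, then Example 1 satisfies it and the conclusion of their Theorem 3.2 fails. The difficulty is that the members of a net chosen after seeing the path do not define martingales.

## 3 Regret under linear feedback

### 3.1 Nets chosen before the treatments

**Definition 3.1.** A family $\mathcal H$ of halfspaces has an *$(N,U)$-net* if there is a nonrandom family $\mathcal H_0$ of at most $N$ halfspaces with
$$\mathsf E\sup_{G\in\mathcal H}\min_{G_0\in\mathcal H_0}\#\{0\le t<n:X_t\in G\triangle G_0\}\le U.$$

**Lemma 3.1.** Let Assumption 2.1 hold and let $\mathcal H$ have an $(N,U)$-net. Put $\Gamma=k\log(32N)/n$. Every data-dependent tree $G$ with at most $k$ splits from $\mathcal H$ satisfies
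$$\mathsf E|\mathcal D(G)|\le2M\sqrt{\frac{\Gamma\,\mathsf Eu(G)}{\kappa}}+\frac M\kappa\Big(\Gamma+\frac{2kU}n\Big).$$

There are two ways for a linear score to be harmless. Its values may lie on a lattice, as with a random walk, so that they can be listed. Or it may rarely come close to zero, so that rounding its coefficients changes few decisions. The next lemma shows that these two cases exhaust the possibilities, scale by scale.

Call a law of $(\omega_0,\dots,\omega_{j-1})\in\{0,1\}^j$ *one-sided* if $\Pr(\omega_i=1\mid\omega_{i+1},\dots,\omega_{j-1})\in[\kappa,1-\kappa]$ for all $i$. The index $i$ is a lag, so this is ordinary overlap. Call the law *two-sided* if the same bounds hold given all other coordinates. Define
$$\pi_j(b,\delta)=\sup\Pr\Big(\sum_{i<j}b_i\omega_i\in J\Big),$$
where the supremum is over one-sided laws and closed intervals $J$ of length $\delta\ge0$. Define $\pi_j^*$ in the same way with two-sided laws. Let $\mathcal K_m$ be the set of monic integer polynomials of degree less than $m$ whose roots all lie in the closed unit disc. It includes the constant $1$.

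**Lemma 3.2** (Inverse Littlewood–Offord lemma for recurrences). Let $0<\epsilon\le1/2$. There are positive integers $H,m,A$, depending only on $(\epsilon,\kappa,p)$, with the following property. If $h(\Phi)\le1$, the real sequence $b$ solves $\Phi$, and $\pi_H(b,\delta)>\epsilon$, then some $Q\in\mathcal K_m$ satisfies
$$\max_{0\le j<p}|(Q(S)b)_j|\le A\delta.\tag{2}$$
If $\pi_H$ is replaced by $\pi_H^*$, one can take
$$m^2\le C\Lambda^3,\qquad H+\log A\le C\Lambda^4,\tag{3}$$
where $\Lambda=\log(e/\epsilon)$ and $C$ depends only on $(\kappa,p)$.

**Proposition 3.1.** Let Assumptions 2.1 and 2.2 hold with $h\le1$, and take $\epsilon,H,m,A$ from Lemma 3.2. The family of all halfspaces has an $(N,U)$-net with
$$\log N\le2hn+C_p\,d\,(m^2\log n+\log A),\qquad U=2\epsilon n+H(1+\log N),$$
where $C_p$ depends only on $p$. Under Assumption 2.3, the constants in (3) may be used.

### 3.2 Regret bound

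**Theorem 3.1.** Fix $(p,d,k,\kappa,M)$. Let Assumptions 2.1 and 2.2 hold, and let $\mathcal G\subset\mathcal T_k$.

(i) Along any sequence of data-generating processes with $n\to\infty$ and $h\to0$, we have $\mathsf E\bar{\mathcal R}(\hat G)\to0$.

(ii) There are $h_0>0$ and $C$, depending only on $(p,d,k,\kappa)$, such that under Assumption 2.3 and $h\le h_0$,
$$\mathsf E\bar{\mathcal R}(\hat G)\le6M\sqrt{\frac{kh}\kappa}+\frac{CM\log^2n}{\sqrt n}.$$

For $h>h_0$, the trivial bound $M$ is already $O(\sqrt h)$. The constants do not involve the size of $\beta$ or $\xi$, the distances between roots, or their distance to the unit circle. Stable, integrated, seasonal and local-to-unity systems thus share one bound, within $\log^2n$ of the cross-sectional rate.

### 3.3 A matching lower bound

**Theorem 3.2.** Let $d\ge p+1$ and let $\mathcal G$ consist of all halfspaces. For every $\Phi$ with $h>0$, there is a process satisfying Assumptions 2.1–2.3, with i.i.d. treatments and a constant positive treatment effect, for which every T-EWM rule has
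$$\mathsf E\bar{\mathcal R}(\hat G)\ge\frac M{1600}\min\Big(1,\frac h\kappa\Big)\quad\text{for all }n.$$
Moreover, there are $h_1>0$ and $C_1$, depending only on $(p,d,\kappa)$, such that
$$\mathsf E\bar{\mathcal R}(\hat G)\ge10^{-7}M\sqrt{\frac h\kappa}\quad\text{whenever}\quad\frac{C_1\log^4n}n\le h\le h_1.$$

Consider halfspaces with $d\ge p+1$ and a sequence of polynomials $\Phi_n$ of degree $p$. The two theorems show that the worst-case regret under Assumptions 2.1 and 2.2 vanishes **if and only if $h(\Phi_n)\to0$**.

Under Assumption 2.3, and for $h$ in a range of the displayed form, the worst-case regret is $M\sqrt{h/\kappa}$ up to absolute constants. For example, a mildly explosive root $1+n^{-a}$ with $0<a<1$ gives the exact order $n^{-a/2}$. A term of order $n^{-1/2}$ is unavoidable even without feedback (Kitagawa and Tetenov, 2018).

### 3.4 Quadrant rules and axis-aligned trees

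The rule selected in Example 1 cancels one explosive series against another. A threshold on a single variable cannot do so.

**Theorem 3.3.** Fix an impulse response $\beta$ as in Assumption 2.2, with any value of $h$, and fix $(k,\kappa,M)$. Let $\mathcal G\subset\mathcal T_k^{\rm ax}$. Then $\mathsf E\bar{\mathcal R}(\hat G)\to0$ uniformly over processes satisfying Assumptions 2.1 and 2.2. If Assumption 2.3 also holds, then
$$\mathsf E\bar{\mathcal R}(\hat G)\le\frac{CM\log^2n}{\sqrt n},$$
where $C$ depends only on $(\beta,k,\kappa)$.

These are the classes that KWX use for their Covid-19 application, a setting in which exponential growth is plausible.

## 4 Extensions and Discussion

### 4.1 Unconditional welfare

KWX also need to bound $\bar{\mathcal W}-\widetilde{\mathcal W}$, where $\widetilde{\mathcal W}=\mathsf E\bar{\mathcal W}$. When $h=0$, the proof of Proposition 3.1 assigns each halfspace a representative that does not depend on the treatments. Suppose that $\bar{\mathcal W}(G)-\widetilde{\mathcal W}(G)$ is sub-Gaussian with variance proxy $\sigma^2/n$ for each fixed $G\in\mathcal T_k$. Replacing each split by its representative and taking a finite maximum gives
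$$\mathsf E\sup_{G\in\mathcal T_k}|\bar{\mathcal W}(G)-\widetilde{\mathcal W}(G)|\le\sigma\sqrt{2\Gamma}+2MkU/n.$$
So a dependence condition imposed one rule at a time suffices for this term.

### 4.2 Two restrictions that cannot be removed

**Example 1 continued.** Use the ratio $\rho_t=\rho_{t-1}+2^{-t}(2W_t-1)$ as the only policy variable. It is bounded and has a unit root, yet thresholds on it fail. Theorems 3.1 and 3.3 therefore do not extend to time-varying impulse responses.

Next use the stable variable $v_t=v_{t-1}/2+W_t$ with $v_0=1$. Its binary expansion determines $t$ and $W_{1:t}$, so $\rho_t=\chi(v_t)$ for a fixed function $\chi$. The nested class $\{\chi\le\theta\}$ has VC dimension one, and T-EWM fails on it although $h=0$. Theorem 3.1 therefore does not extend to arbitrary VC classes.

## 5 Conclusion

Under linear time-invariant feedback, the explosive roots determine whether T-EWM over linear scores is uniformly consistent, and $\sqrt h$ measures their cost. Stable and unit roots cost at most logarithmic factors under two-sided overlap. With ordinary overlap alone we prove consistency but no rate. We also do not know whether the factor $\log^2n$ is needed. Finally, Theorem 3.2 concerns T-EWM, and leaves open whether another procedure can compete with all linear scores in an explosive system.

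## A Appendix

### A.1 Proof of Lemma 3.1

Assumption 2.1 gives $|D_t|\le M/\kappa$ and $\mathsf E[D_t^2\mid\mathcal F_{t-1}]\le M^2/\kappa$. Let $0<\eta\le\kappa/M$. Since $e^x\le1+x+x^2$ on $[-1,1]$, every nonrandom set $G_0$ satisfies
$$\mathsf E\exp\big\{\pm\eta n\mathcal D(G_0)-\eta^2n(M^2/\kappa)u(G_0)\big\}\le1.$$
Pad all trees to exactly $k$ splits. There are at most $4^k$ shapes and $2^{k+1}$ leaf labelings, hence at most $2(8N)^k$ trees with splits from $\mathcal H_0$. By Jensen's inequality, the maximum over these trees obeys
$$\mathsf E\max_{G_0}\big\{|\mathcal D(G_0)|-\eta(M^2/\kappa)u(G_0)\big\}\le\Gamma/\eta.$$
Replacing each split of $G$ by its nearest member of $\mathcal H_0$ changes at most $kU$ decisions in expectation. Thus
$$\mathsf E|\mathcal D(G)|\le\eta\frac{M^2}\kappa\mathsf Eu(G)+\frac\Gamma\eta+\frac{2MkU}{\kappa n}.$$
Take $1/\eta=M/\kappa+M\sqrt{\mathsf Eu(G)/(\kappa\Gamma)}$. ∎

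### A.2 Proof of Lemma 3.2

#### A.2.1 Preliminaries

If $h\le1$, the absolute values of the coefficients of $\Phi$ sum to at most $\prod_i(1+|\lambda_i|)\le2^pe\le6^p$. Hence every solution $c$ of $\Phi$ satisfies
$$|c_j|\le6^{pj}\max_{i<p}|c_i|.\tag{A.1}$$
If $b$ solves $\Phi$, so does $P(S)b$ for every polynomial $P$. Throughout, put $r=\lceil\kappa^{-1}\log(1/\epsilon)\rceil$, so that $(1-\kappa)^r\le\epsilon$.

Call lag $j$ *new* if $b_j$ is farther than $\delta$ from every sum $\sum_{i<j}c_ib_i$ with $c_i\in\{-1,0,1\}$. Let $B_j=\sum_{i<j}|b_i|$.

**Lemma A.1.** For any real sequence $b$, the numbers $\pi_j=\pi_j(b,\delta)$ are nonincreasing. In addition:

(a) if $j$ is new, then $\pi_{j+1}\le(1-\kappa)\pi_j$;

(b) if $B_{j+\ell}>2B_j+\delta$, then $\pi_{j+\ell}\le(1-\kappa^\ell)\pi_j$.

*Proof.* Given the coordinates of index at least $j$, the remaining ones have a one-sided law. The conditional probability of landing in $J$ is therefore at most $\pi_j$.

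In (a), one of the two values of $\omega_j$ makes $J$ unreachable. In (b), the largest and smallest contributions of lags $j,\dots,j+\ell-1$ differ by $B_{j+\ell}-B_j>B_j+\delta$. The remaining sum ranges within an interval of length $B_j$. So one of the two extreme patterns makes $J$ unreachable, and it has probability at least $\kappa^\ell$. ∎

#### A.2.2 Two-sided laws

Let $m$ be the least positive integer with $2^m>(2m+1)^{pr}$. Put $K=8m^2$ and $H=Km+p$. Suppose that $\pi_H^*(b,\delta)>\epsilon$.

**Step (i): two approximate relations.** Call $I\subset\{0,\dots,H-1\}$ *dissociated* if $|\sum_{i\in I}c_ib_i|>\delta$ for all nonzero $c\in\{-1,0,1\}^I$. Given the coordinates outside such a set, at most one pattern on $I$ lands in $J$. Its conditional probability is at most $(1-\kappa)^{|I|}$, so $|I|<r$.

Take a maximal dissociated $I$. By maximality, each $j<H$ has a vector $a_j\in\{-1,0,1\}^I$ with $|b_j-a_j'b_I|\le\delta$.

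Let $s\in\{1,K\}$. To each $E\subset\{0,\dots,m-1\}$ attach the array $(\sum_{i\in E}a_{is+j})_{j<p}$. There are at most $(2m+1)^{pr}<2^m$ possible arrays, so two subsets share one. Their difference gives a nonzero polynomial $R_s$ of degree less than $m$, with coefficients in $\{-1,0,1\}$, such that $P_s(z)=R_s(z^s)$ satisfies
$$|(P_s(S)b)_j|\le m\delta\qquad(j<p).\tag{A.2}$$

**Step (ii): their common divisor lies in $\mathcal K_m$.** Let $Q$ be the monic greatest common divisor of $P_1$ and $P_K$. It has degree $q<m$, and integer coefficients by Gauss's lemma. Suppose $q>0$. Each root $\alpha$ has $R_K(\alpha^K)=0$, so $|\alpha|^K<2$ by Cauchy's bound. The integer power sums $\sigma_j=\sum_\alpha\alpha^j$ therefore satisfy $|\sigma_j|\le2q$ for $j\le K$.

Choose a prime $\ell\in(4m,8m]$. The multinomial theorem and Fermat's theorem give $\sigma_{j\ell}\equiv\sigma_j^\ell\equiv\sigma_j\pmod\ell$. For $j\le q$ we have $|\sigma_{j\ell}-\sigma_j|\le4q<\ell$, and hence $\sigma_{j\ell}=\sigma_j$. By Newton's identities, the multisets $\{\alpha^\ell\}$ and $\{\alpha\}$ coincide. The largest modulus thus equals its own $\ell$-th power and is at most one. So $Q\in\mathcal K_m$.

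**Step (iii): Bézout's identity.** Write $Q=U_1P_1+U_KP_K$ with $\deg U_1,\deg U_K<H$. This is a consistent integer linear system in $2H$ unknowns. Its columns have Euclidean norm at most $\sqrt m$, and its right side has norm at most $2^m$. Cramer's rule and Hadamard's inequality, applied to a maximal nonsingular subsystem, give a solution with coefficients at most $2^mm^H$ in absolute value.

By (A.1) and (A.2), inequality (2) holds with
$$A=2H\,2^mm^{H+1}\,6^{p(H+p)}.$$
Since $m=O(\Lambda\log(2\Lambda))$ and $H=O(m^3)$, the bounds (3) follow. ∎

#### A.2.3 One-sided laws

Now put $m=pr$. The integer $H\ge m+p$ is chosen in Step (ii). Suppose that $\pi_H(b,\delta)>\epsilon$. Implied constants depend only on $(\epsilon,\kappa,p)$.

**Step (i): a relation from a finite list.** Let $I$ be the set of new lags below $m+p$. Lemma A.1(a) gives $|I|<r$. By induction on $j<m+p$, there are $a_j\in\mathbb Z^I$ with
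$$\|a_j\|_\infty\le2^j,\qquad|b_j-a_j'b_I|\le2^j\delta.$$
The $m$ arrays $(a_{i+j})_{j<p}$, $0\le i<m$, lie in a space of dimension $p|I|<m$, so they are linearly dependent. They also range over a finite set. Hence there is a finite list of nonzero integer polynomials of degree less than $m$, depending only on $(p,r)$, one of which, $P$, satisfies
$$\max_{j<p}|(P(S)b)_j|=O(\delta).\tag{A.3}$$

**Step (ii): the exact problem.** Fix $P$ in the list. Identify its space $V$ of real solutions with $\mathbb R^{\deg P}$ through the initial values, and put
$$V_j=\{c\in V:\pi_j(c,0)>\epsilon\}.$$
Membership means that $\sum_{i<j}c_i\omega_i$ is constant on some set $\Omega\subset\{0,1\}^j$ to which a one-sided law gives probability above $\epsilon$. So $V_j$ is a finite union of rational subspaces. These algebraic sets decrease with $j$, and they stabilize by Hilbert's basis theorem. Choose $H$ beyond the stabilization point for every $P$ in the list.

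Let $c\in V_H$ be rational. Then $\pi_j(c,0)>\epsilon$ for all $j$. By Lemma A.1(a), all but finitely many terms of $c$ are integer combinations of earlier terms, so $c$ has bounded denominators. Its shifts therefore generate a finitely generated abelian group, which $S$ preserves. By the Cayley–Hamilton theorem and Gauss's lemma, the monic minimal polynomial of $c$ has integer coefficients.

Next apply Lemma A.1(b) to $c$. For each $\ell$, we get $B_{(i+1)\ell}\le2B_{i\ell}$ for all but finitely many $i$. Thus $\limsup_j|c_j|^{1/j}\le1$, and all roots of the minimal polynomial lie in the closed unit disc.

Let $Q$ be the product, with multiplicities, of those monic irreducible factors of $P$ over $\mathbb Q$ that lie in $\mathcal K_m$. We have shown that $Q(S)c=0$ for rational $c\in V_H$. By linearity on each rational subspace, this holds for all $c\in V_H$.

**Step (iii): perturbation.** Choose an interval $J$ of length $\delta$ and a one-sided law under which the set $\Omega$ of patterns landing in $J$ has probability above $\epsilon$. With $P$ from (A.3), consider the linear system in $c\in\mathbb R^H$ given by
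$$c'(\omega-\tilde\omega)=0\quad(\omega,\tilde\omega\in\Omega),\qquad(P(S)c)_j=0\quad(j<H-\deg P).$$
By (A.1) and (A.3), the vector $(b_0,\dots,b_{H-1})$ satisfies each equation up to $O(\delta)$. Only finitely many such systems can occur, so this vector is within $O(\delta)$ of an exact solution $c$. That solution extends to a member of $V_H$. Hence, for $j<p$,
$$(Q(S)b)_j=(Q(S)(b-c))_j=O(\delta).\qquad∎$$

### A.3 Proof of Proposition 3.1

Let $L$ be the lag operator on sequences indexed by $t\le n$ that vanish for $t\le0$. For a monic polynomial $P(z)=\prod(z-\alpha)$, write $\tilde P(L)=\prod(1-\alpha L)$. If $|\alpha|\le1$, the filter $(1-\alpha L)^{-1}$ multiplies the sup norm by at most $n$. Under Assumption 2.3, read $\pi^*$ for $\pi$ below.

**Step (i): grouping the treatment paths.** We partition $\{0,1\}^n$ into at most $6^pe^{2hn}$ groups so that, within each group,
$$\|\tilde\Phi(L)^{-1}(w-\tilde w)\|_\infty\le(2n)^p.\tag{A.4}$$
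Apply the filters $(1-\lambda L)^{-1}$ one at a time, starting from a single group of diameter one. Suppose that the current sequences in a group have sup-norm diameter at most $R_0$. If $|\lambda|\le1$, the filtered sequences have diameter at most $nR_0$, and we do not subdivide.

If $|\lambda|>1$, the terminal values of the filtered sequences form a subset of $\mathbb C$ of diameter at most $n|\lambda|^nR_0$. Split it into at most $\lceil\sqrt2|\lambda|^n\rceil^2\le6|\lambda|^{2n}$ parts of diameter at most $nR_0$, and subdivide the group accordingly. The differences $x$ and $x^+$ of two sequences before and after filtering satisfy $x^+_{t-1}=(x_t^+-x_t)/\lambda$. Within a part, backward recursion gives $\|x^+\|_\infty\le2nR_0$. This proves (A.4). If $h=0$, there is only one group.

**Step (ii): normalizing the scores.** Put $b_j(\theta)=\theta_1'\beta_j$ and
$$f_t(\theta,w)=\theta_0+\theta_1'\xi_t+\sum_{s=1}^tb_{t-s}(\theta)w_s.$$
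Let $\delta(\theta)$ be the least $\delta\ge0$ with $\pi_H(b(\theta),\delta)>\epsilon$. It exists, because it is the minimum of the diameters of finitely many sets $\{\sum_{i<H}b_i(\theta)\omega_i:\omega\in\Omega\}$. It is positively homogeneous in $\theta$. Every halfspace is therefore $G_\theta$ for some $\theta$ with $\delta(\theta)\in\{0,2\}$.

Give each such $\theta$ a *label* $(\delta(\theta),Q)$, where $Q\in\mathcal K_m$ satisfies (2) for $b(\theta)$ and $\delta(\theta)$. There are at most $2(2^{m+1}+1)^m$ labels.

**Step (iii): a lattice part and a bounded part.** Fix a group, a path $\tilde w$ in it, and a label. Let $q=\deg Q$ and $b(L)=\sum_jb_j(\theta)L^j$. The coefficient of $L^{q+j}$ in $\tilde Q(L)b(L)$ is $(Q(S)b)_j$. The sequence $Q(S)b$ solves $\Phi$, so its generating function multiplied by $\tilde\Phi(L)$ is a polynomial of degree less than $p$. Consequently,
$$b(L)=\sum_{j<q}\gamma_j(\theta)\frac{L^j}{\tilde Q(L)}+\sum_{j<p}\psi_j(\theta)\frac{L^{q+j}}{\tilde Q(L)\tilde\Phi(L)}$$
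for linear forms $\gamma_j,\psi_j$. For $\theta$ with the given label, (2) yields $|\psi_j(\theta)|\le6^pA\,\delta(\theta)$.

For $w$ in the group, put $\nu=\tilde Q(L)^{-1}(w-\tilde w)$ and $y=\tilde\Phi(L)^{-1}\nu$. Since $Q\in\mathcal K_m$, the sequence $\nu$ is integer-valued and $\|\nu\|_\infty\le n^m$. By (A.4), $\|y\|_\infty\le R:=(2n)^{m+p}$. Now
$$f_t(\theta,w)=\Big[f_t(\theta,\tilde w)+\sum_{j<q}\nu_{t-j}\gamma_j(\theta)\Big]+\sum_{j<p}\psi_j(\theta)y_{t-q-j}.\tag{A.5}$$
As $t<n$ and $w$ vary, the bracket ranges over a set $\mathcal L$ of at most $n(2n^m+1)^m$ linear forms in $\theta$. For $\theta$ with the given label, the last sum is at most $F:=2p\,6^pAR$ in absolute value. It vanishes if $\delta(\theta)=0$.

**Step (iv): the net.** Cut $\mathbb R^{d+1}$ by the hyperplanes
$$\varphi(\theta)=i/4\quad(\varphi\in\mathcal L),\qquad pR\,\psi_j(\theta)=i/4\quad(j<p),$$
for all integers $|i|\le4F$. Two points are in the same cell if, for each hyperplane, they both lie on it or lie on the same side of it. An arrangement of $a$ hyperplanes has at most $(2a+1)^{d+1}$ such cells.

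From each cell that contains a point with the given label, choose one such point $\theta^\circ$. Do this for every group and label, and let $\mathcal H_0$ consist of the halfspaces $G_{\theta^\circ}$. Multiplying the counts gives the stated bound on $\log N$.

Let $\theta$ have the same label and cell as $\theta^\circ$, and let $w$ be in the group. If $\delta(\theta)=0$, then $f_t(\theta,w)$ and $f_t(\theta^\circ,w)$ have the same sign.

If $\delta(\theta)=2$, the last sums in (A.5) differ by at most $1/4$. The brackets either differ by at most $1/4$, or both exceed $F$, or are both below $-F$. In the last two cases the scores have the same sign. The two halfspaces can therefore disagree at time $t$ only if $|f_t(\theta^\circ,w)|\le1/2$.

**Step (v): counting disagreements.** Fix a representative with $\delta(\theta^\circ)=2$, and let $I_t=1(|f_t(\theta^\circ,W)|\le1/2)$. Let $t\ge H$. Given $W_{1:t-H}$, the vector $(W_t,\dots,W_{t-H+1})$ has a one-sided law, which is two-sided under Assumption 2.3. By the minimality of $\delta(\theta^\circ)$,
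$$\mathsf E[I_t\mid W_{1:t-H}]\le\pi_H(b(\theta^\circ),1)\le\epsilon.$$
Each residue class modulo $H$ contains at most $n/H$ times in $[H,n-1]$. The sum over one class thus satisfies $\mathsf E\exp(\sum I_t)\le\exp(2\epsilon n/H)$. By convexity,
$$\mathsf E\exp\Big(H^{-1}\sum_{t=H}^{n-1}I_t\Big)\le\exp(2\epsilon n/H).$$
Jensen's inequality over these representatives, from all groups, gives
$$\mathsf E\max_{\theta^\circ}\sum_{t=0}^{n-1}I_t\le H+H\log N+2\epsilon n.\qquad∎$$

### A.4 Proof of Theorem 3.1

By (1), it suffices to apply Lemma 3.1 to a maximizer of $|\mathcal D|$, using $u\le1$.

(i) Fix $\epsilon$. Proposition 3.1 gives $\Gamma\to0$ and $U/n\to2\epsilon$ as $n\to\infty$ and $h\to0$. Hence $\limsup\mathsf E\sup_G|\mathcal D(G)|\le4Mk\epsilon/\kappa$. Now let $\epsilon\to0$.

(ii) Assume $h\le1/2$ and take $\epsilon=\max(h,1/n)$, so that $\Lambda\le2\log n$. Proposition 3.1 and (3) give
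$$\Gamma\le2kh+\frac{C\log^4n}n,\qquad\Gamma+\frac{2kU}n\le C\Lambda^4\Big(h+\frac{\log^4n}n\Big).\tag{A.6}$$
We have $\Lambda^4h\le h\log^4(e/h)=o(\sqrt h)$ as $h\to0$, and $\log^8n/n=O(\log^2n/\sqrt n)$. Since $2\sqrt2<3$, a sufficiently small $h_0$ yields
$$\mathsf E\sup_G|\mathcal D(G)|\le3M\sqrt{kh/\kappa}+CM\log^2n/\sqrt n.\qquad∎$$

### A.5 Proof of Theorem 3.2

Put $\Delta=\min(1,\sqrt{h/\kappa})$ and $\tau=M\Delta/80$. Let $W_1,W_2,\dots$ be i.i.d. Bernoulli$(\kappa)$, and set $Y_t(w)=M/4+\tau w$. Treating in every period is optimal, so $\bar{\mathcal R}(G)=\tau u(G^c)$.

**Step (i): the impulse response.** Let $\Phi_u$ be the factor of $\Phi$ containing the explosive roots, and let $a_i$ be their reciprocals. The $a_i$ are closed under conjugation. Hence
$$\mathsf B(z)=\prod_i\frac{z-a_i}{1-a_iz}$$
has real Taylor coefficients and modulus one on the unit circle. Also $\mathsf B(0)^2=e^{-2h}$ and $\mathsf B(\infty)=1/\mathsf B(0)$.

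Define $\sum_{j\ge0}g_jz^j=1-\mathsf B(0)\mathsf B(z)$. By Parseval's identity,
$$g_0=1-e^{-2h}\ge\min(h,1/2),\qquad\sum_{j\ge1}g_j^2=e^{-2h}g_0\le g_0.$$
This rational function vanishes at infinity. So $g_j$ is, for all $j\ge0$, a linear combination of terms $j^la_i^j$. Extend $g$ to all integers by the same formula. For each integer $s$, the sequence $t\mapsto g_{s-t}$ then solves $\Phi_u$.

Let $X_t=(x_t,z_t)$, where $x_t=-\sum_{s=1}^tg_{s-t-1}W_s$. The coordinates of $z_t$ form a deterministic basis of the real solutions of $\Phi_u$, padded with zeros. Assumption 2.2 holds with $\beta_j=(-g_{-1-j},0,\dots,0)$.

**Step (ii): a score that looks forward.** The convergent series $\sum_{s\ge1}g_{s-t-1}W_s$, as a function of $t$, solves $\Phi_u$. It therefore equals $\vartheta'z_t$ for a random vector $\vartheta$, and
$$x_{t-1}+\vartheta'z_{t-1}=g_0W_t+V_t,\qquad V_t=\sum_{j\ge1}g_jW_{t+j}.$$
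The law of $V_t$ does not depend on $t$. It is independent of $W_t$ and has variance at most $\kappa g_0$.

By Chebyshev's inequality, an interval of length $4\sqrt{\kappa g_0}$ contains $V_t$ with probability at least $3/4$. Cover it by intervals of length $g_0$. For some $y$,
$$\Pr(y-g_0\le V_t<y)\ge\frac{3/4}{4\sqrt{\kappa/g_0}+1}\ge\frac{3\Delta}{20}.$$
For the random halfspace $G^\circ=\{x+\vartheta'z\ge y\}$, it follows that
$$\mathsf E[-\hat\tau_t1(X_{t-1}\notin G^\circ)]=\frac M4\Pr(V_t<y)-\Big(\frac M4+\tau\Big)\Pr(V_t<y-g_0)\ge\frac{3M\Delta}{80}-\tau=2\tau.$$
On every path, $\widehat{\mathcal W}(\hat G)\ge\widehat{\mathcal W}(G^\circ)$. Therefore
$$2\tau\le\mathsf E\Big[-\frac1n\sum_{t=1}^n\hat\tau_t1(X_{t-1}\notin\hat G)\Big]\le\mathsf E|\mathcal D(\hat G^c)|.\tag{A.7}$$

**Step (iii): from overfitting to regret.** Let $\bar u=\mathsf Eu(\hat G^c)$, so that the expected regret is $\tau\bar u$. Since $-\hat\tau_t\le M/2$, the first inequality in (A.7) gives $\bar u\ge\Delta/20$. This proves the first claim.

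For the second claim, take $h_1\le\kappa$. The set $\hat G^c$ is a tree with one split, so Lemma 3.1 and (A.6) apply with $k=1$. If $C_1$ is large, then $\epsilon=h$ and $\Gamma\le3h$. If $h_1$ is small, the last term in Lemma 3.1 is at most $CMh\log^4(e/h)\le\tau$. Then (A.7) gives
$$\tau\le2M\sqrt{3h\bar u/\kappa}=160\,\tau\sqrt{3\bar u}.$$
Thus $\bar u\ge1/76800$ and $\tau\bar u\ge10^{-7}M\sqrt{h/\kappa}$. ∎

### A.6 Proof of Theorem 3.3

We construct a net for each coordinate and take the union, adding the values of $N$ and $U$. Fix a coordinate $x_t=\xi_t+\sum_{j<t}b_jW_{t-j}$.

If the minimal polynomial of $b$ has no explosive root, multiply it by a power of $z$ to reach degree $p$. Then apply Proposition 3.1 with $d=1$ and $h=0$.

Otherwise, let $\mu>1$ be the largest modulus of its roots. The Jordan form of the companion matrix gives $\|(b_j,\dots,b_{j+p-1})\|\asymp j^a\mu^j$ as $j\to\infty$, for some $a\ge0$. Hence $B_j\asymp j^a\mu^j$, and there is an integer $\ell$ with $B_{j+\ell}>4B_j$ for all $j\ge0$.

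Put $J_t=[\xi_t-B_t,\xi_t+B_t]$, an interval that always contains $x_t$. For $t\ge s$, apply Lemma A.1(b) with $\delta=2B_s$ at $j=s,s+\ell,\dots$ to obtain
$$\Pr(x_t\in J_s)\le(1-\kappa^\ell)^{\lfloor(t-s)/\ell\rfloor}.$$
By a union bound, there is an integer $\ell_n=O(\log n)$ such that, with probability at least $1-1/n$, we have $x_t\notin J_s$ whenever $s+\ell_n\le t<n$.

The endpoints of $J_0,\dots,J_{n-1}$ cut the line into at most $4n+1$ points and open intervals. Choose a threshold from each piece, and include both directions of the inequality. Two thresholds in the same piece can classify $x_t$ differently only if both lie in $J_t$ and $x_t$ lies between them. Let $s$ be the first index for which $J_s$ contains that piece. A disagreement then requires $t\ge s$ and $x_t\in J_s$. On the event above, this happens at most $\ell_n$ times.

This coordinate therefore has an $(8n+2,\ \ell_n+1)$-net. Both conclusions now follow from Lemma 3.1 as in Appendix A.4, with $h=0$. ∎
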